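# A Martingale-Free Convergence Proof for the Broadcast Adaptive Subgradient Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the broadcast adaptive subgradient method of Cavalcante, Rogers, Jennings, and Yamada, agents alternate between subgradient steps on time-varying convex costs and random mixing of their estimates. We give a short, self-contained proof of all four parts of its convergence theorem. The setting is that of the theorem: the costs share a minimizer, the step sizes stay away from 0 and 2, and the mixing is nonexpansive in conditional mean square and contracts disagreement at bounded intervals. Minimization of the costs also needs subgradients that are bounded along almost every path, and convergence of the estimates needs a set of common minimizers that lies in no hyperplane. The proof rests on one telescoping inequality and one scalar recursion, and it uses neither martingales nor accumulation points. Under the hyperplane condition it shows more than convergence: the trajectory has finite expected length.

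**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization—*Convex programming*

**General Terms:** Algorithms, Theory

**Keywords:** Adaptive projected subgradient method, broadcast consensus, Fejér monotonicity, almost sure convergence

## 1. INTRODUCTION

A network of agents often has to agree on a point that minimizes many local convex costs at once. Cavalcante, Rogers, Jennings, and Yamada [1] proposed a method for this task that combines the adaptive projected subgradient method [2, 3] with broadcast gossip [4]. Their main theorem gives conditions for monotone approximation, asymptotic minimization, consensus, and convergence. The difficulty is that a realization of the mixing matrix can move the network away from every solution, so the usual monotonicity holds only on average.

The theorem is stated in [1] without proof. The closest earlier analyses are the journal version [5] and its extension to noisy links [6]. They rely on the convergence theory of stochastic quasi-Fejér sequences [7, 8], which is built on the supermartingale convergence theorem. (The texts of [5, 6] were not at hand, and this description of them is from memory.) On that route, one shows that the distance to each solution converges almost surely and that accumulation points exist and are consensus vectors. One then excludes two distinct accumulation points, because the solutions would lie in a hyperplane separating them.

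More recent work treats noisy links with vanishing mixing weights [9, 10]. Its theorems also proceed from convergence of distances to convergence of the iterates under an interior-point condition. Deterministic variants use accumulation points [11] or a relative-interior lemma for the network average [12].

Our route starts from a classical theorem of Raik [13] (see also [14, Fact 1]): a sequence that never moves away from any point of a ball has finite length. It does not apply directly to the network. The sample paths are not monotone, and with two or more agents the solution set has empty interior in the joint state space. Raik's argument does, however, apply to each agent's subgradient step, and it makes those steps summable in expectation. The mixing steps are then summable too, because mixing moves the network only in proportion to its disagreement.

The contributions are as follows:

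- We prove the whole theorem from the subgradient inequality, the triangle and Cauchy–Schwarz inequalities, and the fact that a nonnegative series with finite expectation converges almost surely.
- We condition the mixing matrix only on the current state, as the statement in [1] does. Under this hypothesis the squared distance to a solution need not be a supermartingale (Example 3).
- We obtain stronger conclusions at no extra cost. The mean square disagreement is summable, so almost sure consensus does not need the hyperplane condition. With that condition, the trajectory has finite expected length.

The ingredients are known. The descent inequality is that of [2, 3], its refinement for a ball is the idea behind [13], and bounding disagreement by a geometric convolution is standard in distributed optimization (e.g., [15]). What we have not seen elsewhere is their combination in first moments, which replaces the stochastic convergence theory.

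Sect. 2 fixes the notation and the model. Sect. 3 states and proves the theorem. Sect. 4 gives three examples that clarify its hypotheses.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For a random vector $u$ and $p\in\{1,2\}$, let $|u|_p:=(E\|u\|^p)^{1/p}$. Relations between random variables hold almost surely.

There are $N$ agents. At time $i=0,1,\ldots$, agent $k$ has an estimate $h_k[i]\in\mathbb R^M$ and a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$ with infimum $\Theta_k^\star[i]$. The sets of common minimizers,

$$\mathcal O[i]:=\{h\in\mathbb R^M\mid \Theta_k[i](h)=\Theta_k^\star[i]\text{ for all }k\},\qquad \mathcal O:=\bigcap_{i\ge0}\mathcal O[i],$$

are convex. The estimates are stacked into $\psi[i]\in\mathbb R^{MN}$. The consensus subspace is $\mathcal C:=\{\mathbf 1_N\otimes h\mid h\in\mathbb R^M\}$. Let $J$ be the orthogonal projection onto $\mathcal C$ and let $L:=I-J$, so that $L\psi[i]$ is the disagreement among the agents.

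**DEFINITION 1** ([1, Definition 2]). *Let $\epsilon\in(0,1]$. A random $MN\times MN$ matrix $P$ is an $\epsilon$-broadcast consensus matrix conditioned on a random vector $x$ if*

1. $\|E[P^TLP\mid x]\|_2\le1-\epsilon$;
2. $\|E[P^TP\mid x]\|_2=1$;
3. $Pv=v$ *for all* $v\in\mathcal C$.

## 3. THE LEARNING ALGORITHM AND ITS ANALYSIS

Agent $k$ takes a subgradient $g_k[i]$ of $\Theta_k[i]$ at $h_k[i]$ and a step size $\mu_k[i]$. It computes

$$\Delta_k[i]:=\Theta_k[i](h_k[i])-\Theta_k^\star[i],\qquad s_k[i]:=\mu_k[i]\,\frac{\Delta_k[i]}{\|g_k[i]\|^2}\,g_k[i],$$

with $s_k[i]:=0$ if $g_k[i]=0$. Stacking these steps into $s[i]$, the algorithm of [1, Eq. (10)] is

$$\psi[i+1]=P[i]\,(\psi[i]-s[i]).\tag{1}$$

As in [1], the initial state $\psi[0]$, the costs, and the step sizes are given, and the subgradient is a (measurable) function of the point at which it is taken. Thus $s[i]$ is a function of $\psi[i]$.

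**THEOREM 1** (cf. [1, Theorem 1]). *In (1), let $\mu_k[i]\in(0,2)$, and let each $P[i]$ have properties 2 and 3 of Definition 1 conditioned on $\psi[i]$.*

*(a) (Mean square monotone approximation) For every $h\in\mathcal O[i]$, the vector $z=\mathbf 1_N\otimes h$ satisfies*

$$E\|\psi[i+1]-z\|^2\le E\|\psi[i]-z\|^2.$$

*(b) (Almost sure asymptotic minimization) Suppose that:*

1. *$\mu_k[i]\in[\epsilon_1,2-\epsilon_2]$ for all $k,i$, with fixed $\epsilon_1,\epsilon_2>0$;*
2. *$\Theta_k^\star[i]=\Theta_k^\star$ does not depend on $i$;*
3. *$\mathcal O\ne\emptyset$;*
4. *$\sup_i\|g_k[i]\|<\infty$ almost surely, for each $k$.*

*Then $\Theta_k[i](h_k[i])\to\Theta_k^\star$ almost surely, for each $k$.*

*(c) (Consensus) Suppose that conditions 1 and 3 of (b) hold. Suppose also that, for some fixed $\epsilon\in(0,1]$ and $T\ge1$, any $T$ consecutive times include a time $n$ at which $P[n]$ is an $\epsilon$-broadcast consensus matrix conditioned on $\psi[n]$. Then*

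$$\sum_{i\ge0}E\|L\psi[i]\|^2<\infty.$$

*In particular, $L\psi[i]\to0$ in mean square and almost surely.*

*(d) (Almost sure convergence) Suppose that the assumptions of (c) hold and that $\mathcal O$ lies in no hyperplane of $\mathbb R^M$. Then*

$$\sum_{i\ge0}E\|\psi[i+1]-\psi[i]\|<\infty.$$

*In particular, $\psi[i]$ converges almost surely to a random vector $\psi_\infty\in\mathcal C$.*

**PROOF.** Let $u$ be a function of $\psi[i]$. Property 2 gives

$$E\big[\|P[i]u\|^2\mid\psi[i]\big]=u^TE\big[P[i]^TP[i]\mid\psi[i]\big]u\le\|u\|^2.$$

Put $\rho_i:=\sqrt{1-\epsilon}$ if $P[i]$ also has property 1, and $\rho_i:=1$ otherwise. Since $L$ is an orthogonal projection, we likewise have $E[\|LP[i]u\|^2\mid\psi[i]]\le\rho_i^2\|u\|^2$. Taking expectations, after the conditional Cauchy–Schwarz inequality when $p=1$, we get

$$|P[i]u|_p\le|u|_p,\qquad |LP[i]u|_p\le\rho_i|u|_p\qquad(p=1,2).\tag{2}$$

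*Proof of (a).* Let $\mathcal O[i]$ contain the closed ball with center $h$ and radius $r\ge0$, and let $z=\mathbf 1_N\otimes h$. We drop the time index for the moment. If $g_k\ne0$, the subgradient inequality at the minimizer $h+rg_k/\|g_k\|$ reads

$$\langle g_k,h_k-h\rangle\ge\Delta_k+r\|g_k\|.$$

Multiplying by $\mu_k\Delta_k/\|g_k\|^2$ gives $\langle s_k,h_k-h\rangle\ge\|s_k\|^2/\mu_k+r\|s_k\|$, which also holds if $g_k=0$. Expanding the square,

$$\|h_k-s_k-h\|^2+\Big(\frac2{\mu_k}-1\Big)\|s_k\|^2+2r\|s_k\|\le\|h_k-h\|^2.$$

By property 3, $\psi[i+1]-z=P[i](\psi[i]-s[i]-z)$. Summing over $k$ and using (2) therefore yields

$$E\|\psi[i+1]-z\|^2+\sum_kE\Big[\Big(\frac2{\mu_k[i]}-1\Big)\|s_k[i]\|^2+2r\|s_k[i]\|\Big]\le E\|\psi[i]-z\|^2.\tag{3}$$

The case $r=0$ proves (a).

*Proof of (b).* Let the ball lie in $\mathcal O$; by condition 3 this is possible with $r=0$. Condition 1 gives $2/\mu_k[i]-1\ge\epsilon_2/2$, and $\|s[i]\|\le\sum_k\|s_k[i]\|$. Hence (3) telescopes to

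$$\sum_{i\ge0}E\Big[\frac{\epsilon_2}{2}\|s[i]\|^2+2r\|s[i]\|\Big]\le\|\psi[0]-z\|^2.\tag{4}$$

So $\sum_i\|s[i]\|^2<\infty$ almost surely, and $s[i]\to0$. By conditions 1 and 4,

$$0\le\Delta_k[i]=\frac{\|s_k[i]\|\,\|g_k[i]\|}{\mu_k[i]}\longrightarrow0.$$

(The equality also holds when $g_k[i]=0$, since $h_k[i]$ is then a minimizer.) With condition 2, this is (b).

*Proof of (c).* Let $w[i]:=L(\psi[i]-s[i])$, which is a function of $\psi[i]$. Since $P[i]$ fixes $\mathcal C$, we have $(P[i]-I)J=0$, so (1) can be written as

$$\psi[i+1]=\psi[i]-s[i]+(P[i]-I)\,w[i].\tag{5}$$

Applying $L$ gives $L\psi[i+1]=LP[i]w[i]$.

Fix $p\in\{1,2\}$, and put $d_i:=|L\psi[i]|_p$ and $\sigma_i:=|s[i]|_p$. Then $|w[i]|_p\le d_i+\sigma_i$, so (2) gives

$$d_{i+1}\le\rho_i\,(d_i+\sigma_i).$$

A product of $n$ consecutive factors $\rho_i$ is at most $\kappa_n:=(1-\epsilon)^{\lfloor n/T\rfloor/2}$, where $0^0=1$. Unrolling the recursion,

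$$d_i\le\kappa_id_0+\sum_{n=1}^{i}\kappa_n\sigma_{i-n}.$$

The right side is $d_0\kappa$ plus a weighted sum of shifts of the sequence $\sigma$. The triangle inequality in $\ell^p$ therefore gives

$$\|d\|_{\ell^p}\le K\,\big(d_0+\|\sigma\|_{\ell^p}\big),\qquad K:=\sum_{n\ge0}\kappa_n=\frac{T}{1-\sqrt{1-\epsilon}}.\tag{6}$$

For $p=2$, the right side is finite by (4), whose derivation used only conditions 1 and 3. This proves (c).

*Proof of (d).* A convex set that lies in no hyperplane of $\mathbb R^M$ contains $M+1$ affinely independent points, hence their simplex, hence a ball. So (4) holds with some $r>0$. Now take $p=1$. Then $\sum_i\sigma_i<\infty$ by (4), and $\sum_id_i<\infty$ by (6). By (5) and (2),

$$E\|\psi[i+1]-\psi[i]\|\le\sigma_i+2|w[i]|_1\le3\sigma_i+2d_i,$$

which is summable. Almost every trajectory thus has finite length and converges. Its limit lies in $\mathcal C$ by (c). □

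**Remark 1.** *(On Theorem 1)*

1. *(Relation to the statement in [1])* Our $T$ is the number of times in the window $[i,i+I]$ of [1]. Parts (c) and (d) assume less than in [1], because conditions 2 and 4 are dropped, and they conclude more. Three phrases in [1] need to be read with care.

   - Condition 4 is printed as finiteness of each $\|g_k[i]\|$, which always holds. It stands for boundedness, which is what [1, Sect. 4.2] verifies, and without it (b) is false (Example 1). We allow the bound to depend on the outcome.
   - In (c), each matrix is conditioned on the state at its own time, as specified just before [1, Definition 2]. Conditioning on the state at the start of the window instead would make (c) false (Example 2).
   - In (d), [1] requires that $\{\mathbf 1_N\otimes h\mid h\in\mathcal O\}$ lie in no nondegenerate hyperplane. For hyperplanes of $\mathcal C$, this is exactly our condition. For all hyperplanes of $\mathbb R^{MN}$, it implies our condition (and cannot hold when $N\ge2$). Theorem 1 covers both readings.

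2. *(Explicit bound)* In (d), let $\mathcal O$ contain the ball with center $h$ and radius $r>0$, and put $R:=\|\psi[0]-\mathbf 1_N\otimes h\|$. Since $d_0\le R$, the proof gives

$$\sum_{i\ge0}E\|\psi[i+1]-\psi[i]\|\le2KR+(2K+3)\frac{R^2}{2r}.$$

3. *(Other conditioning)* The conditioning enters only through (2). The proof is therefore unchanged if the properties of $P[i]$ are conditioned on any $\sigma$-field $\mathcal F_i$ for which $\psi[i]$ and $s[i]$ are measurable. This covers step sizes and subgradients chosen using the entire past. The fields $\mathcal F_i$ need not be nested.

## 4. EXAMPLES

The first two examples justify the readings in Remark 1.1. The third shows that the hypotheses do not supply the inequality on which the supermartingale approach is based.

**EXAMPLE 1.** *(Unbounded subgradients)* Let $N=M=1$, $P[i]=1$, $\mu_1[i]=1/2$, $h_1[0]=1$, and $\Theta_1[i](h)=2^i|h|$. Conditions 1–3 hold, and every subgradient is finite. But $h_1[i]=2^{-i}$, so $\Theta_1[i](h_1[i])=1$ for all $i$, whereas $\Theta_1^\star=0$.

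**EXAMPLE 2.** *(Conditioning on an earlier state)* Let $N=3$ and $M=1$, with all costs zero. Let $e_1,e_2$ be an orthonormal basis of $\mathcal C^\perp$, and let $\psi[0]=e_1$. At even times $n$, a fresh fair coin decides whether $P[n]$ is the identity or the orthogonal map that fixes $\mathcal C$ and swaps $e_1$ with $e_2$. At odd times, let $P[n]=J+\psi[n]\psi[n]^T$.

Then $\psi[n]\in\{e_1,e_2\}$ for all $n$, so consensus never occurs. Each $P[n]$ has properties 2 and 3 conditioned on $\psi[n]$. Moreover, every window $[i,i+2]$ contains an odd $n>i$, and for this $n$,

$$E\big[P[n]^TLP[n]\mid\psi[i]\big]=\tfrac12L,\qquad E\big[P[n]^TP[n]\mid\psi[i]\big]=J+\tfrac12L.$$

So $P[n]$ is a $\frac12$-broadcast consensus matrix conditioned on $\psi[i]$.

**EXAMPLE 3.** *(No supermartingale)* Let $N=2$ and $M=1$, with all costs zero and $\psi[0]=(1,0)^T$. Toss a single fair coin.

- On heads, $P[0]=P[1]=I$, and $P[2]$ copies the first agent's estimate to both agents.
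- On tails, $P[0]$ and $P[1]$ both swap the estimates, and $P[2]$ copies the second agent's estimate to both agents.

Let $P[i]=J$ for $i\ge3$. The matrices $P[0]$ and $P[1]$ are orthogonal, and $\psi[2]=(1,0)^T$ in both cases. Also, $P[2]^TP[2]$ is $\operatorname{diag}(2,0)$ or $\operatorname{diag}(0,2)$ with equal probability, and $LP[2]=0$. With unit step sizes, all hypotheses of Theorem 1 therefore hold, with $\epsilon=1$, $T=3$, and $\mathcal O=\mathbb R$.

Yet $\psi[1]$ reveals the coin, and on heads $\|\psi[3]\|^2=2>1=\|\psi[2]\|^2$. The squared distance to the solution $z=0$ is thus not a supermartingale for the filtration generated by the iterates.

## 5. CONCLUSIONS

The convergence theorem of [1] follows from two estimates. Inequality (4) bounds the subgradient steps, and inequality (6) transfers that bound to the disagreement. In second moments they give consensus and, with bounded subgradients, asymptotic minimization. When the common minimizers contain a ball, the same estimates in first moments give finite expected length, and hence almost sure convergence.

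The argument uses the fact that every realization of the mixing matrix fixes the consensus subspace exactly. It does not cover the additive link noise of [6, 9, 10].
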